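# Policy Sharing Is Undecidable in Continual Reinforcement Learning with Latent Families

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner can keep one policy for each recurring environment family or let several families share one. We prove that no algorithm can determine when sharing is possible, even with exact models and family labels. For every $K\ge2$, we construct $K$ discounted, two-action MDPs with piecewise-affine planar dynamics. Either one stationary policy is exactly optimal for all of them, or none is $\varepsilon$-optimal for any two. Distinguishing these cases is undecidable, and $\varepsilon$ approaches the whole range of returns as the discount approaches one. Each family alone is solved by a fixed finite table, but the size of a network serving two families has no computable bound. Bounded internal memory does not remove the obstruction: for deterministic dynamics in dimension three, it is undecidable whether no memory is needed or every $b$-bit agent earns almost nothing.

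Two positive results locate the boundary. When the dynamics generate an amenable group, the least number of modules can be attained algorithmically, with arbitrarily small loss of accuracy. This covers dimension one, so the planar result is sharp. When transition densities are bounded, any shared policy can be compressed to a number of features independent of both $K$ and the dimension.

## 1 Introduction

Continual reinforcement learning (RL) asks an agent to serve many environments with limited storage. Anonymous (2027) studies recurring continuous-state families assigned to stationary policy *modules*. That algorithm splits a module when it cannot certify a shared update, so it may end with one module per family. It keeps a single module under a sufficient compatibility condition that it does not test. Finding compatible groups and reducing memory are left open.

We address three questions behind these problems. *Can compatibility be recognized? If a shared policy exists, how large must it be? Which properties of the dynamics make sharing save storage?*

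Earlier hardness results leave room for exhaustive search. Optimizing a common Markov policy for several finite MDPs is NP-hard (Steimle et al., 2021), but decidable. Undecidability for finite partially observed models concerns exact thresholds or undiscounted objectives (Madani et al., 2003), and discounted values can be approximated by truncation. Appendix B discusses further work.

**What this work adds.** In continuous state spaces, truncation does not make sharing computable. A policy can store arbitrarily large integers as oscillation frequencies. We show that two families can check an arithmetic relation among those integers in a bounded number of steps, with a detection probability independent of their size.

**Contributions.**

1. **Undecidable sharing and uncomputable capacity.** One exact module cannot be distinguished from $K$ necessary modules, and merging two trivial policies can require an uncomputably large network (Theorem 1). Separation, mixing, and coverage do not prevent this (Corollary 2).
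2. **Undecidable memory requirements.** For every fixed $b$, needing no memory cannot be distinguished from needing more than $b$ bits (Theorem 3).
3. **Conditions that restore sharing.** Amenable dynamics make optimal grouping computable (Theorem 4). Bounded densities give shared policies of size independent of $K$ (Theorem 5).

## 2 Problem Setup

The families $\mathcal M_k=(\mathcal S,\mathcal A,P_k,r_k,\gamma)$, $1\le k\le K$, have a common standard Borel state space, finite action set, and initial law $\xi$. Rewards lie in $[0,1]$ and $0<\gamma<1$. Put $c=1-\gamma$ and
$$R_k(\pi)=c\,\xi V_k^\pi\in[0,1],\qquad \mathrm{gap}_k(\pi)=R_k^*-R_k(\pi),$$
where $R_k^*$ is the optimal normalized return. Policies are stationary and measurable, and may randomize. Let $G(\varepsilon)$ be the least number of policies such that every family has gap at most $\varepsilon$ under one of them.

**Affine families.** In dimension $d$, a state consists of a *mode* from a finite set and a *coordinate* in $[0,1)^d$. Under $\xi$, the mode has a rational distribution and the coordinate is independent and uniform. The discount is rational.

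For each family, mode, and action, the cube is divided into finitely many rational polyhedral cells. Each cell specifies a rational reward and a rational distribution on finitely many outcomes. An outcome either restarts from $\xi$, or selects a mode and applies a rational affine map to the coordinate. Affine maps reduced modulo one have this form. A *trial* runs from one draw from $\xi$ to the next.

**Representations.** A *polyhedral policy* has rational action probabilities that are constant on each of finitely many rational polyhedra. Lower-dimensional polyhedra are allowed.

For two actions, a *network with $U$ units* is a policy $\pi(1\mid s)=\psi(N(s))$. Here $\psi$ is nondecreasing and $N$ is the affine readout of a feedforward network with $U$ ReLU or threshold units. Depth is unrestricted. The weights are arbitrary reals and may depend on the mode. Every deterministic polyhedral policy is such a network.

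A *$b$-bit agent* draws its action and next memory in $\{0,1\}^b$ from an arbitrary measurable kernel of the current state and memory. It can access earlier observations only through this memory.

## 3 Construction and notation

The shared policy will hold an encoded solution of a Diophantine system. One family checks the encoding, and another prevents the policy from giving inconsistent answers.

**Arithmetic.** Fix a computably enumerable, undecidable set $\mathcal H$ of positive integers. By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1970), there is an integer polynomial $P$ such that $t\in\mathcal H$ exactly when $P(t,y)=0$ for some integer vector $y$.

Naming the intermediate values in an evaluation of $P$ gives an equivalent finite system $\mathcal E_t$. It consists of $n_0=1$, $n_1=t$, and fixed equations of the forms
$$n_i+n_j=n_l,\qquad \sum_{j=1}^4\epsilon_jn_{i_j}^2=0\quad(\epsilon_j=\pm1).\tag{1}$$
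Indeed, $p=ab$ is equivalent to $(a+b)^2+(p-1)^2=(a-b)^2+(p+1)^2$, and $n=0$ is equivalent to $n+n=n$.

**Twists.** Write $\mathbb T=\mathbb R/\mathbb Z$, $e(x)=e^{2\pi ix}$, and $\omega(u,v)=u_1v_2-u_2v_1$. The shears
$$g_1(x,y)=(x+y,y),\qquad g_2(x,y)=(x,x+y)$$
preserve $\omega$ and $\mathbb Z^2$. The symbol $g$ always ranges over these two maps. A measurable function $\theta$ from $\mathbb R^2$ to the unit circle has *twist* $h\in\mathbb Z$ if
$$\theta(v+\lambda)=e(h\,\omega(\lambda,v))\,\theta(v)\qquad(\lambda\in\mathbb Z^2).$$
Twists add under multiplication and are unchanged by composition with $g$. Twist zero means periodicity.

Let $[v]=(\lfloor x+\frac12\rfloor,\lfloor y+\frac12\rfloor)$ for $v=(x,y)$. The function $\tau(v)=e(\omega([v],v))$ has twist $1$, so $v\mapsto\tau(nv)$ has twist $n^2$. Since $\tau(gv)/\tau(v)$ is periodic, we may define
$$\kappa_g(e(x),e(y))=\tau(gv)/\tau(v).$$

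**Tables and tests.** Let $q\ge11$ be the absolute constant of Proposition 7. A *table* is a measurable function with labels in $\{0,\dots,q-1\}$. Label $a$ represents the arc $\{e(x):a/q\le x<(a+1)/q\}$.

There is a table $F_i$ on $\mathbb T$ for each unknown, and a table $Y_E$ on $\mathbb T^2$ for each quadratic equation $E$. For a uniform *seed* $v=(x,y)\in[0,1)^2$, the tests are:

- **(T1)** $F_i(x)F_i(y)=F_i(x+y)$, for each $i$.
- **(T2)** $F_0((a+x)/q)$ has label $a$, for each $a$.
- **(T3)** $F_1(x)F_0(y)=F_0(tx+y)$.
- **(T4)** $F_i(x)F_j(x)=F_l(x)$, for each linear equation in (1).
- **(T5)** $Y_E(gv)\prod_{j=1}^4\kappa_g(F_{i_j}(x),F_{i_j}(y))^{\epsilon_j}=Y_E(v)$, for each $E$ and $g$.

Each occurrence of a table is a separate *query*, so a test makes at most ten queries. An identity *accepts* a pattern of labels if it holds for some choice of points in the corresponding arcs. The accepted patterns depend on neither $t$ nor $v$.

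**The families.** A *clause* $C$ is a test together with a rejected pattern $(a_j)_j$. Its $j$th query reads a table $W_j$ at a point $T_jv$. Points of $\mathbb T$ are stored on the bottom edge of the square. Let $L$ be the number of pairs $(C,j)$. There are two sets of transition rules, called *roles*.

| Mode and coordinate | Role 1 | Role 0 |
|---|---|---|
| $\mathrm{start}(C,j),v$ | Go to $\mathrm{choose}(C,1),v$. | Go to $\mathrm{entry}(W_j,0),T_jv$. |
| $\mathrm{choose}(C,j),v$ | Action 1: go to $\mathrm{entry}(W_j,a_j),T_jv$. Action 0: go to $\mathrm{choose}(C,j+1),v$, or fail if $j$ is last. | As in role 1. |
| $\mathrm{entry}(W,a),u$ | Action 1: restart. Action 0: fail. | Action 0: restart. Action 1: go to $\mathrm{entry}(W,a+1),u$, or fail if $a=q-1$. |

Failure is a single absorbing state with reward zero. Every other state has reward one. At an entry, action 1 asserts $W(u)\ne a$. Role 1 demands an assertion that excludes the rejected pattern. Role 0 forbids excluding every label.

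The initial law draws $(C,j)$, $v$, and a vector $o\in\{0,1\}^K$ independently and uniformly. The mode retains $o$ during the trial, and family $k$ follows role $o_k$.

## 4 Assumptions

The negative results are unconditional. Each positive result uses one of the following conditions.

**Assumption 1 (Amenable dynamics).** *The families are affine, and every coordinate map is constant or invertible. The group $\Gamma$ generated by the invertible maps is amenable: for every finite $\mathcal W\subset\Gamma$ and $\beta>0$, some finite nonempty $\Phi\subset\Gamma$ satisfies $|\Phi w\triangle\Phi|\le\beta|\Phi|$ for all $w\in\mathcal W$.*

Solvable groups are amenable. The assumption therefore holds for all affine families in dimension one. It holds in any dimension when the linear parts are invertible and upper triangular.

**Assumption 2 (Bounded densities).** *With respect to some probability law $\mu$, the initial law and transition kernels have jointly measurable densities $\xi(s)\le C$ and $p_k(s'\mid s,a)\le C$.*

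No continuity or affine structure is required here. A *feature* is a function $\chi(s,a)=\alpha(s)\beta(s,a)$, where
$$\alpha\in\{\xi,\ p_k(\cdot\mid s^-,a^-)\},\qquad \beta\in\{r_k,\ p_k(s^+\mid\cdot,\cdot)\}$$
for one family $k$ and fixed $s^-,a^-,s^+$.

## 5 Main Results

We first give the impossibility results, and then the two conditions that overcome them.

**Theorem 1 (One module or $K$ modules).** *There are constants $\varepsilon_\gamma\in(0,1)$, with $\varepsilon_\gamma\to1$ as $\gamma\to1$, such that for every $K\ge2$, rational $\gamma$, and $t\ge1$, the planar families of Section 3 satisfy:*

*(i) **Separate control.** Each family attains return $1$ with a policy that reads only the mode. Rewards and mode transitions depend on neither the coordinate nor $t$.*

*(ii) **Compatibility.** If $t\in\mathcal H$, one deterministic polyhedral policy is optimal for every family. Thus $G(0)=1$.*

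*(iii) **Conflict.** If $t\notin\mathcal H$, no policy has gap at most $\varepsilon_\gamma$ on two families. Thus $G(\varepsilon_\gamma)=K$.*

*(iv) **Capacity.** For every computable function $B$, there are infinitely many $t\in\mathcal H$ for which no network with at most $B(t)$ units has gap at most $\varepsilon_\gamma$ on two families.*

The proof is in Appendix C.1. The models are computable from $t$, so no algorithm distinguishes (ii) from (iii). In particular, no decidable compatibility condition is both necessary for exact sharing and sufficient for $\varepsilon_\gamma$-accurate sharing.

**Why splitting is unavoidable.** Part (iv) is independent of the training method. On infinitely many instances where one module suffices, every accurate deployment of computably bounded networks uses all $K$ modules. The separate modules need no hidden units at all. By part (i), the responsible coordinates are irrelevant to control within each family.

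The average-return objective of domain randomization is equally hard. Solving just one family gives average return at least $1/K$. It is undecidable whether the best average is $1$ or at most $1/K+(1-\varepsilon_\gamma)$.

**Corollary 2 (Separation, mixing, and coverage).** *Fix $K$, $\gamma$, and a rational $\delta\in(0,\varepsilon_\gamma/2)$. Perturbing the kernels and shifting the rewards by constants changes every gap by at most $\delta$ and gives the following properties. The law $\mu$ and the positive constants $\rho,C,\Delta_0$ do not depend on $t$.*

*(a) Every policy mixes in total variation at rate $(1-\rho)^n$.*

*(b) Its stationary law lies between $\rho\mu$ and $C\mu$. Starting from $\xi$, every state marginal under any sequence of policies is at most $C\mu$.*

*(c) For any diagnostic policy and $l\ne k$, the action value of family $l$ has Bellman residual at least $\Delta_0$ in family $k$, in the stationary $L_2$ norm.*

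*It remains undecidable whether $G(\delta)=1$ or $G(\varepsilon_\gamma-\delta)=K$.*

The proof is in Appendix C.2. These are the kinds of environmental regularity assumed by Anonymous (2027). The next result also allows the agent to adapt while it acts.

**Theorem 3 (No memory or more than $b$ bits).** *For every integer $b\ge0$, $\delta\in(0,1)$, and rational $\gamma$, there is a $K$ with the following property. From $t$ one can compute $K$ affine families in dimension three with a common optimal return $R^*>0$. Every transition is deterministic and moves the coordinate by a matrix in $GL_3(\mathbb Z)$ modulo one. Moreover:*

*(a) If $t\in\mathcal H$, one stationary polyhedral policy is optimal for every family.*

*(b) If $t\notin\mathcal H$, every $b$-bit agent has average return at most $\delta R^*$. This holds even if its initial memory is chosen with knowledge of the family.*

The proof is in Appendix C.3. The initial memory may hold a module index or anything retained from earlier segments. The result therefore applies to every continual learner with $b$ bits of mutable state, however large its fixed program.

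**Theorem 4 (Computable grouping).** *Under Assumption 1, an algorithm takes the models and rationals $\varepsilon\ge0$, $\delta>0$, and assigns the families to at most $G(\varepsilon)$ polyhedral policies, with every gap at most $\varepsilon+\delta$.*

The proof is in Appendix C.4. Thus two is the least dimension in which approximate sharing is undecidable.

**Theorem 5 (Capacity independent of $K$).** *Under Assumption 2, let $\pi$ be any policy and $\delta>0$. There are*
$$m\le\frac{C^3\log|\mathcal A|}{2c^2\delta^2}$$
*features such that the policy*
$$\pi'(a\mid s)\propto\exp\Big(\frac{4c\delta}{C^3}\sum_{j=1}^m\chi_j(s,a)\Big)$$
*satisfies $R_k(\pi')\ge R_k(\pi)-\delta$ for every $k$.*

The proof is in Appendix C.5. Consequently, $G(\varepsilon)$ modules of this size achieve accuracy $\varepsilon+\delta$. Each uses features from at most $m$ families, however many families it serves.

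**Scope.** The constants $q$ and $L$ are absolute but large. The hard instances require exact coordinate updates, which Assumption 2 excludes. Theorem 3 fixes the memory budget before choosing the families. Theorems 4 and 5 concern known models and give no observation bound. Theorem 5 counts features, whose individual cost depends on how the densities are represented.

## 6 Conclusion and Limitations

Compatible groups cannot be discovered in general, and fewer modules can require uncomputably more storage. Amenability restores computability, while bounded densities give a capacity bound independent of the number of families. The case of invertible planar dynamics with a nonamenable group remains open. So does learning the policies of Theorem 5 from a recurrent stream using comparably little memory.

## References

- Anonymous. Policy improvement and preservation in continual reinforcement learning with latent families. Submitted to ICLR, 2027.
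- S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- B. Bekka and Y. Guivarc'h. On the spectral theory of groups of affine transformations of compact nilmanifolds. *Ann. Sci. ENS*, 2015.
- B. Bekka and J.-R. Heu. Random products of automorphisms of Heisenberg nilmanifolds and Weil's representation. *Ergodic Theory Dynam. Systems*, 2011.
- M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, and M. Sudan. Linearity testing in characteristic two. *IEEE Trans. Inf. Theory*, 1996.
- M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS*, 1993.
- B. Bordais and J.-F. Raskin. Multi-environment MDPs with prior and universal semantics. *ICALP*, 2026.
- E. Bovy, C. Probine, M. Suilen, U. Topcu, and N. Jansen. On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010, 2026.
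- A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
- M. Burger. Kazhdan constants for SL(3,ℤ). *J. Reine Angew. Math.*, 1991.
- X. Chen, C. Papadimitriou, and B. Peng. Memory bounds for continual learning. *FOCS*, 2022.
- A. Connes, J. Feldman, and B. Weiss. An amenable equivalence relation is generated by a single transformation. *Ergodic Theory Dynam. Systems*, 1981.
- K. Dong et al. On the expressivity of neural networks for deep reinforcement learning. *ICML*, 2020.
- L. Fortnow, J. Rompel, and M. Sipser. On the power of multi-prover interactive protocols. *Theoret. Comput. Sci.*, 1994.
- R. Impagliazzo, N. Nisan, and A. Wigderson. Pseudorandomness for network algorithms. *STOC*, 1994.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- J. Knoblauch, H. Husain, and T. Diethe. Optimal continual learning has perfect memory and is NP-hard. *ICML*, 2020.
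- P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.*, 1994.
- O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 2003.
- G. Margulis. Explicit constructions of concentrators. *Problemy Peredachi Informatsii*, 1973.
- Y. Matiyasevich. Enumerable sets are Diophantine. *Soviet Math. Dokl.*, 1970.
- C. Moore. Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.*, 1990.
- L. Steimle, D. Kaufman, and B. Denton. Multi-model Markov decision processes. *IISE Transactions*, 2021.
- L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- K. Yamin, N. Deka, M. Swaroop, A. Ting, J. Schneider, and B. Wilder. What must generalist agents remember? arXiv:2606.18746, 2026.

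## A Ingredients and proof ideas

Appendix C proves the main statements in order. Appendix D supplies the four supporting results they use.

**Integers as frequencies.** A table that nearly passes (T1) is close to $e(nx)$ for some integer $n$. Distinct characters are orthogonal, so a fixed precision suffices to check linear relations among arbitrarily large frequencies.

**Squares as twists.** The function $Y_E(v)\prod_j\tau(n_{i_j}v)^{\epsilon_j}$ has twist $\sum_j\epsilon_jn_{i_j}^2$. Test (T5) makes it almost invariant under both shears. Lemma 6 shows that this forces twist zero, with a constant independent of the frequencies.

**A memory bottleneck.** For Theorem 3, the agent answers the first halves of many checks before seeing any second half. Only $b$ bits cross between the two passes. A rapidly mixing reversible walk generates all the seeds from one point of $\mathbb T^3$.

## B Related work

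**Shared policies.** For finite models, Steimle et al. (2021) prove NP-hardness of common Markov control, and Bovy et al. (2026) prove $\exists\mathbb R$-hardness. Bordais and Raskin (2026) approximate the values of finite multi-environment MDPs with unrestricted memory. Our obstruction has a constant gap and excludes algorithms of any running time.

**Capacity and memory.** Knoblauch et al. (2020) and Chen et al. (2022) prove memory requirements for continual learning. Yamin et al. (2026) show that conflicting actions at a shared bottleneck require memory of the domain. Dong et al. (2020) construct simple MDPs whose optimal policies have exponentially many pieces. In Theorem 1, the individual policies stay fixed and the cost of sharing exceeds every computable bound.

**Undecidable dynamics.** Planar piecewise-affine maps simulate Turing machines through long, exact trajectories (Moore, 1990; Koiran et al., 1994). Such encodings with invertible diagonal linear parts satisfy Assumption 1, so they cannot prove Theorem 1.

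**Borrowed tools.** Encoding a solution by characters and then testing quadratic relations follows Arora et al. (1998). The linearity test is due to Blum et al. (1993), and its Fourier analysis to Bellare et al. (1996).

Lemma 6(a) is a form of the known spectral gap for Heisenberg nilmanifolds (Bekka and Heu, 2011; Bekka and Guivarc'h, 2015). Part (b) is the expansion property behind the construction of Margulis (1973). We give an elementary proof in the style of Burger (1991). Its use to test integer arithmetic is the new step.

Theorem 3 uses the consistency game of Fortnow et al. (1994) and an expander argument of the type in Impagliazzo et al. (1994). Lemma 9 makes the finite approximation of amenable actions (Connes et al., 1981) effective, using min-wise sampling (Broder, 1997). Theorem 5 applies the boosting argument of Trevisan et al. (2009) to the performance-difference identity.

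## C Proofs of the main results

### C.1 Proof of Theorem 1

**(i) Separate control.** Family $k$ never fails if it always plays $o_k$. The remaining assertions follow from the transition table.

**(ii) Compatibility.** Take the tables of Proposition 7(a). At $\mathrm{entry}(W,a),u$, play 1 exactly when $W(u)\ne a$. At $\mathrm{choose}(C,j),v$, play 1 exactly when $W_j(T_jv)\ne a_j$.

No rejected pattern is ever read. Role 1 therefore selects an entry at which the policy plays 1, and restarts. Role 0 restarts on reaching the label $W(u)$. Neither role fails.

**Decoding a policy.** Put $\eta=1/(2q^3L)$. Fix a policy and a vector $o$, and let $\varphi^0,\varphi^1$ be the failure probabilities of one trial under the two roles. Define tables by any measurable choice
$$W(u)\in\arg\min_a\pi(1\mid\mathrm{entry}(W,a),o,u).\tag{2}$$

Suppose these tables show the pattern of clause $C$ at seed $v$. Let $p_j$ be the minimum in (2) for $W_j$ at $T_jv$. It is attained at $a_j$. There are two cases.

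- If every $p_j\le1-1/(2q)$, role 1 fails from $\mathrm{start}(C,1),v$ with probability at least $1/(2q)$.
- If some $p_j>1-1/(2q)$, role 0 fails from $\mathrm{start}(C,j),v$ with probability at least $p_j^q\ge1/2$.

Each start mode has conditional probability $1/L$. Integrating over $v$ and summing over clauses gives
$$\varphi^0+\varphi^1\ge\frac1{2qL}\sum_{\text{tests}}\Pr(\text{the test rejects}).\tag{3}$$
Thus $\varphi^0+\varphi^1\le\eta$ implies that every test rejects with probability at most $q^{-2}$.

**(iii) Conflict.** A trial restarts or fails within $D=q+1$ steps, and successive trials are independent. Let $\varphi_k$ be the failure probability of a trial in family $k$, and let $T$ be the time of failure. Then $R_k=1-\mathbb E\gamma^T$. If $\varphi_k>0$, we have $\mathbb ET\le D/\varphi_k$. Since $1-\gamma^T\le cT$,
$$\mathrm{gap}_k\ge\max\{\gamma^D\varphi_k,\ 1-cD/\varphi_k\}.$$
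Define
$$\varepsilon_\gamma=\max\{\gamma^D\eta/4,\ 1-4cD/\eta\}.$$
This lies in $(0,1)$ and tends to one as $\gamma\to1$.

Suppose families $k\ne l$ both have gap at most $\varepsilon_\gamma$. Then $\varphi_k,\varphi_l\le\eta/4$. Half of the vectors $o$ have $o_k\ne o_l$, so one of them satisfies $\varphi^0+\varphi^1\le\eta$. By (3) and Proposition 7(b), $\mathcal E_t$ is solvable. Hence $t\in\mathcal H$.

**(iv) Capacity.** Suppose the policy in the preceding paragraph is a network with $U$ units. In (2), choose the least label minimizing $N$. This is valid because $\psi$ is nondecreasing.

Along the bottom edge of the square, each activation pattern occupies an interval on which $N$ is affine. The $q$ functions compared in (2) are therefore jointly affine on at most $q2^U$ intervals. Within each, the set where a given label is the least minimizer is an interval. Thus $F_i$ is constant on each of at most $q^22^U$ intervals.

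Identify label $a$ with $e(a/q)$. Integration over these intervals gives
$$|\widehat F_i(n)|\le\frac{q^22^U}{\pi|n|}\qquad(n\ne0).$$
Proposition 7(b) supplies a solution with $|\widehat F_i(n_i)|\ge1/2$, so every $|n_i|\le q^22^U$.

If $B(t)$ units sufficed for all but finitely many $t\in\mathcal H$, a search through integers of magnitude at most $q^22^{B(t)}$ would decide $\mathcal H$ outside a finite set. This contradicts undecidability. ∎

### C.2 Proof of Corollary 2

Let $\mu$ choose a mode uniformly and then a uniform coordinate. Use the bottom edge for entries of the tables $F_i$, the single failure state for the failure mode, and the square otherwise. Put $\rho=c\delta/2$ and replace $P_k$ by $(1-\rho)P_k+\rho\mu$.

Coupling until the first jump to $\mu$ changes every return by at most $c\sum_nn\rho\gamma^n\le\delta/2$. Gaps therefore change by at most $\delta$. The common component $\rho\mu$ gives (a) and the lower bound in (b).

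Each query map sends the uniform law to at most $q$ times the uniform law on its table's domain. Hence $\xi\le C_0\mu$ and $\mu P_k^\pi\le C_0\mu$, for a constant $C_0$ independent of $t$ and $\pi$. Outside failure, the latest draw from $\xi$ or $\mu$ occurred at most $2D$ steps earlier. Summing over its time bounds every marginal by
$$\delta_{\rm fail}+\sum_{n=0}^{2D}C_0^{n+1}\mu\le C\mu.$$
By (a), the stationary law obeys the same bound.

Finally, add $k$ to every reward of family $k$. This changes no gap. All kernels agree at the failure state, so the residual there of family $l$'s action value under family $k$'s operator equals $l-k$. This proves (c) with $\Delta_0=\sqrt{\rho\,\mu(\mathrm{fail})}$. The last assertion follows from Theorem 1. ∎

### C.3 Proof of Theorem 3

Lemma 8 gives tests on $\mathbb T^3$ with queries $(W_j,A_j)$, $1\le j\le J$, where $A_j\in GL_3(\mathbb Z)$. Call $a\in\{0,\dots,q-1\}^J$ *legal at $w=(x,y,z)$* if all tests accept these labels. Legality depends on $w$ only through $\lfloor qx\rfloor$. A legal vector always exists, because each test has an accepted pattern and its own queries.

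**One round.** Draw $w$ and $j$ uniformly. One responder sees $w$ and gives a vector $a$. Another sees only $A_jw$ and gives a label $a'_W$ for each table $W$. They win if $a$ is legal and $a_j=a'_{W_j}$.

If $t\in\mathcal H$, the tables of Lemma 8 always win. If $t\notin\mathcal H$, fix the second responder's random coins, so that its answers are tables. With probability at least $\beta_0$ over $w$, their values at the queries are illegal. Every legal $a$ then disagrees with them somewhere. The winning probability is therefore at most
$$\nu:=1-\beta_0/J<1.\tag{4}$$

**A mixing walk.** Consider the lazy symmetric random walk on $\mathbb T^3$ generated by $g_1,g_2$ acting on $(x,y)$ and on $(y,z)$. Let $E_{xy}$ and $E_{yz}$ average over the indicated coordinates. For mean-zero $f$, we have $E_{xy}E_{yz}f=0$, and so
$$\|f\|_2\le\|f-E_{xy}f\|_2+\|f-E_{yz}f\|_2.$$
Applying Lemma 6(b) in each fiber bounds $\|f\|_2^2$ by a constant times the walk's Dirichlet form. The walk thus has a spectral gap. For any $\lambda>0$, a sufficiently long uniformly random word $B$ in its steps makes the operator $Pf(w)=\mathbb Ef(Bw)$ have norm at most $\lambda$ on mean-zero functions.

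**The families.** Fix an integer $\ell$. There is one family for each choice of

- query indices $j_1,\dots,j_\ell$,
- masks $p_1,\dots,p_\ell\in\mathbb Z/q\mathbb Z$,
- words $B_1,\dots,B_{\ell-1}$ of the chosen length.

The number $K$ of choices does not depend on $t$. Starting from a uniform $w_1$, put $w_{i+1}=B_iw_i$. The coordinate visits
$$w_1,\dots,w_\ell,\ A_{j_1}w_1,\dots,A_{j_\ell}w_\ell.$$
Each move is a matrix in $GL_3(\mathbb Z)$ determined by the family and the step. The mode records the step and a list of masked labels. An action is a pair $(a,a')$.

At step $i\le\ell$, the run fails if $a$ is illegal. Otherwise $m_i=a_{j_i}+p_i\bmod q$ is appended to the list. At step $\ell+i$, the run fails unless $a'_{W_{j_i}}=m_i-p_i\bmod q$. After $2\ell$ successful steps it enters a success mode. Both final modes are absorbing and keep the coordinate fixed. Success has reward one, and all other rewards are zero.

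A policy designed for one family can use that family's masks and always succeed. Thus $R^*=\gamma^{2\ell}$, and any return equals $R^*$ times the success probability. For $t\in\mathcal H$, answering from the accepted tables succeeds in every family. This proves (a).

**Bounded memory.** Let $t\notin\mathcal H$. Fix an initial memory $\sigma_0$ and draw the family uniformly. For the analysis, continue the run after a failed check.

For fixed indices, words, initial point, and agent coins, the map from $(p_i)$ to $(m_i)$ is a triangular bijection. The list $(m_i)$ is therefore uniform and independent of those variables. Condition on it. The agent is now a fixed step-dependent kernel of its coordinate and memory. It succeeds exactly when steps $i$ and $\ell+i$ win a round for every $i$.

For a memory sequence $\sigma=(\sigma_0,\dots,\sigma_{2\ell})$, let $f_i^\sigma(w)\in[0,1]$ be the probability, over $j_i$ and the coins of these two steps, that

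- step $i$ at $(w,\sigma_{i-1})$ produces $\sigma_i$,
- step $\ell+i$ at $(A_{j_i}w,\sigma_{\ell+i-1})$ produces $\sigma_{\ell+i}$,
- the two answers win.

The success probability equals $\sum_\sigma\mathbb E\prod_if_i^\sigma(w_i)$. Each expectation has the form $\int f_1P(f_2P(\cdots f_\ell))$. Replace the operators $P$ by averaging, one at a time. All factors are $L_2$ contractions, so
$$\Big|\mathbb E\prod_if_i^\sigma(w_i)-\prod_i\int f_i^\sigma\Big|\le\ell\lambda.$$
Making the points $w_i$ independent therefore changes the success probability by at most $2^{2b\ell}\ell\lambda$.

For independent points, fix the memory $\sigma_\ell$ that starts the second pass, and drop the requirement that the first pass ends there. The corresponding part of the sum is at most the probability that two separate automata win $\ell$ rounds in succession. Given the earlier rounds, (4) applies to each new round. This probability is thus at most $\nu^\ell$. There are $2^b$ values of $\sigma_\ell$.

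Finally, success from a family-dependent initial memory is bounded by the sum over all $2^b$ values of $\sigma_0$. The average success probability is at most
$$2^{2b}\nu^\ell+2^{b(2\ell+1)}\ell\lambda.$$
Choose $\ell$ and then $\lambda$ to make this at most $\delta$. ∎

### C.4 Proof of Theorem 4

Apply Lemma 9 with accuracy $\delta/6$. Finite-horizon returns of polyhedral policies are computable from volumes of rational polyhedra. We can therefore compute estimates $\widehat R_k(\pi)$ within $\delta/6$ for every listed policy. Their maximum $\widehat R_k^*$ lies in $[R_k^*-\delta/3,\ R_k^*+\delta/6]$.

Say that $\pi$ *serves* $k$ if $\widehat R_k^*-\widehat R_k(\pi)\le\varepsilon+\delta/2$. Its true gap is then at most $\varepsilon+\delta$. Conversely, if a measurable policy has gap at most $\varepsilon$ on some families, its listed approximation serves all of them. Some $G(\varepsilon)$ listed policies therefore serve every family. Exhaustive search finds a smallest such sublist. ∎

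### C.5 Proof of Theorem 5

Start with the uniform policy $\pi'$, and write
$$\langle\chi,\pi-\pi'\rangle=\int\sum_a\chi(s,a)\big(\pi(a\mid s)-\pi'(a\mid s)\big)\,\mu(ds).$$
Let $d_k^\pi$ be the normalized discounted state occupancy. The performance-difference identity (Kakade and Langford, 2002) states that
$$R_k(\pi)-R_k(\pi')=\int\sum_a\big(\pi(a\mid s)-\pi'(a\mid s)\big)Q_k^{\pi'}(s,a)\,d_k^\pi(ds).$$

Since $d_k^\pi=c\xi+\gamma d_k^\pi P_k^\pi$, its density is a probability mixture of the functions $\alpha$ of Section 4. Also,
$$Q_k^{\pi'}=r_k+\gamma\int p_k(s^+\mid\cdot,\cdot)V_k^{\pi'}(s^+)\,\mu(ds^+)$$
is a nonnegative mixture of the functions $\beta$, with total weight at most $1+\gamma/c=1/c$. If some family loses more than $\delta$, some feature therefore satisfies $\langle\chi,\pi-\pi'\rangle>c\delta$.

Multiply $\pi'$ by $e^{\vartheta\chi}$ and normalize, where $\vartheta=4c\delta/C^3$. We have $0\le\chi(s,\cdot)\le C\alpha(s)$ and $\int\alpha^2d\mu\le C$. By Hoeffding's lemma, the potential $\int\mathrm{KL}(\pi\|\pi')\,d\mu$ decreases by at least
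$$\vartheta c\delta-\vartheta^2C^3/8=2c^2\delta^2/C^3.$$
It starts at most $\log|\mathcal A|$ and stays nonnegative. The procedure therefore stops within the stated number of steps, and no family then loses more than $\delta$. ∎

## D Supporting theoretical results

### D.1 A gap independent of the twist

**Lemma 6.** *With norms taken over $[0,1)^2$:*

*(a) If $\theta$ has twist $h\ne0$, then $\max_g\|\theta\circ g-\theta\|_2\ge1/12$.*

*(b) Every $f\in L_2(\mathbb T^2)$ satisfies $\|f-\int f\|_2\le6\max_g\|f\circ g-f\|_2$.*

*Proof.* **No almost invariant measure.** Suppose a probability measure $\nu$ on $\mathbb R^2\setminus\{0\}$ satisfies $|\nu(gB)-\nu(B)|\le\beta$ for both $g$ and every Borel set $B$. We claim that $\beta\ge1/6$.

Let $Q_\pm=\{\pm xy>0\}$, and let $X,Y$ be the punctured horizontal and vertical axes. The sets $g_1Q_+$, $g_2Q_+$, and $g_2X$ are disjoint subsets of $Q_+$. They have $|x|>|y|$, $|x|<|y|$, and $x=y$, respectively. Hence
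$$\nu(Q_+)\ge2\nu(Q_+)+\nu(X)-3\beta,$$
so $\nu(Q_+)+\nu(X)\le3\beta$. The sets $g_1^{-1}Q_-$, $g_2^{-1}Q_-$, and $g_1^{-1}Y$ similarly give $\nu(Q_-)+\nu(Y)\le3\beta$. Adding proves the claim.

We also use a consequence of Cauchy–Schwarz: for unit vectors $\Psi,\Psi'$ in an $L_2$ space, the laws with densities $|\Psi|^2$ and $|\Psi'|^2$ are within $\|\Psi-\Psi'\|_2$ in total variation.

**Part (b).** Normalize $f$ to have mean zero and norm one. Give $\zeta\in\mathbb Z^2$ the mass $|\int f(v)e(-\omega(v,\zeta))\,dv|^2$. This defines a probability measure $\nu_f$ with no mass at zero. A change of variables gives $\nu_{f\circ g}(B)=\nu_f(gB)$. By Parseval's identity, the claim applies with $\beta=\max_g\|f\circ g-f\|_2$.

**Part (a).** The function
$$\Theta_\theta(u,v)=\theta(v+u)\,\overline{\theta(v)}\,e(-h\omega(v,u))$$
is periodic in $v$ and has modulus one. For $\zeta\in\mathbb Z^2$, define
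$$\Psi_\theta(u,\zeta)=\int_{[0,1)^2}\Theta_\theta(u,v)e(-\omega(v,\zeta))\,dv,$$
and put
$$\nu_\theta(B)=\int_{[0,1)^2}\sum_\zeta|\Psi_\theta(u,\zeta)|^2\,\mathbf 1_B(2hu+\zeta)\,du.\tag{5}$$
By Parseval's identity, this is a probability measure. It has no mass at zero because $h\ne0$.

For $\lambda\in\mathbb Z^2$, the twist identity gives
$$\Theta_\theta(u+\lambda,v)=e(h\omega(\lambda,u))\,e(-2h\omega(v,\lambda))\,\Theta_\theta(u,v).$$
Thus $|\Psi_\theta(u+\lambda,\zeta)|=|\Psi_\theta(u,\zeta+2h\lambda)|$, and the integrand in (5) is periodic in $u$. Moreover, $\Psi_{\theta\circ g}(u,\zeta)=\Psi_\theta(gu,g\zeta)$. Since $g$ preserves the uniform law on $\mathbb T^2$,
$$\nu_{\theta\circ g}(B)=\nu_\theta(gB).$$

Put $\theta'=\theta\circ g$. The function $|\theta-\theta'|$ is periodic, and
$$|\Theta_\theta-\Theta_{\theta'}|(u,v)\le|\theta-\theta'|(v+u)+|\theta-\theta'|(v).$$
Parseval's identity gives $\|\Psi_\theta-\Psi_{\theta'}\|_2\le2\|\theta-\theta'\|_2$. The claim now applies to $\nu_\theta$ with $\beta=2\max_g\|\theta\circ g-\theta\|_2$. ∎

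### D.2 The arithmetic test

**Proposition 7.** *There is an absolute integer $q\ge11$ such that, for every $t\ge1$:*

*(a) If $\mathcal E_t$ is solvable, there are polyhedral tables that pass every test at every seed.*

*(b) If measurable tables make every test reject with probability at most $q^{-2}$, then $\mathcal E_t$ has a solution with $|\widehat F_i(n_i)|\ge1/2$ for all $i$. Here label $a$ is identified with $e(a/q)$.*

*Proof.* **(a)** Given a solution, take the labels of the arcs containing
$$F_i(x)=e(n_ix),\qquad Y_E(v)=\prod_j\tau(n_{i_j}v)^{-\epsilon_j}.$$
Equation $E$ makes the second function periodic. These exact values satisfy (T1)–(T5), so their labels are accepted. On the unit square, the phases are affine with integer coefficients on finitely many rational polygons. The tables are therefore polyhedral.

**(b)** All implied constants below are absolute. We take $q$ sufficiently large.

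*Recovering integers.* Moving within an arc changes a value by at most $2\pi/q$. Hence (T1), (T3), and (T4) hold with $L_2$ error $O(1/q)$. Fourier expansion gives
$$\iint F_i(x)F_i(y)\overline{F_i(x+y)}\,dx\,dy=\sum_n\widehat F_i(n)|\widehat F_i(n)|^2.$$
By (T1), the real part of the left side is $1-O(q^{-2})$. Since $\sum_n|\widehat F_i(n)|^2=1$, some integer $n_i$ has $\operatorname{Re}\widehat F_i(n_i)\ge1-O(q^{-2})\ge1/2$. It follows that
$$\|F_i-e(n_i\,\cdot)\|_2=O(1/q).\tag{6}$$

*Linear equations.* Distinct characters of $\mathbb T$ or $\mathbb T^2$ are at distance $\sqrt2$. The tests (T2) give $\|F_0-e(\cdot)\|_2=O(1/q)$, so $n_0=1$. Every query point in (T3) and (T4) is uniform. Substituting (6) therefore yields $n_1=t$ and all linear equations in (1).

*Quadratic equations.* Fix $E$, and let
$$\theta(v)=Y_E(v)\prod_j\tau(n_{i_j}v)^{\epsilon_j}.$$
Its twist is $h=\sum_j\epsilon_jn_{i_j}^2$, and
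$$\frac{\theta(gv)}{\theta(v)}=\frac{Y_E(gv)}{Y_E(v)}\prod_j\kappa_g\big(e(n_{i_j}x),e(n_{i_j}y)\big)^{\epsilon_j}.\tag{7}$$

By (6) and Markov's inequality, outside probability $O(1/q)$ the following holds. Test (T5) accepts, and the arc points witnessing acceptance are within $O(q^{-1/2})$ of the corresponding values in (7).

We must account for the discontinuities of $\kappa_g$. For $v\in[-\frac12,\frac12)^2$, its value is $e(\omega([gv],gv))$. It is therefore $O(1)$-Lipschitz on every disc that avoids a fixed finite union of closed segments in $\mathbb T^2$. These segments miss the origin.

If $n\ne0$, the point $nv$ is uniform on $\mathbb T^2$. It lies within $O(q^{-1/2})$ of the segments with probability $O(q^{-1/2})$. If $n=0$, it never does so for large $q$.

Consequently, (7) is within $O(q^{-1/2})$ of one outside probability $O(q^{-1/2})$. Thus $\|\theta\circ g-\theta\|_2=O(q^{-1/4})<1/12$ for both shears. Lemma 6(a) gives $h=0$, which is equation $E$. ∎

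### D.3 Reversible queries

Let all tables now be functions on $\mathbb T^3$, and use a uniform seed $w=(x,y,z)=(v,z)$. Define the *lifted tests* as follows.

- In (T1) and (T3)–(T5), replace a query of $F_i$ at $\alpha x+\beta y$ by a query at $Aw$, where $A\in GL_3(\mathbb Z)$ has first row $(\alpha,\beta,0)$. Such a matrix exists because $\gcd(\alpha,\beta)=1$ in every case.
- Query $Y_E$ at $(gv,z)$ and $(v,z)$.
- Replace (T2) by the test that $F_0(w)$ has label $\lfloor qx\rfloor$.
- For every $i$ and $g$, add the test that $F_i(x,g(y,z))$ and $F_i(w)$ have equal labels.

**Lemma 8.** *If $t\in\mathcal H$, polyhedral tables pass all lifted tests at every seed. There is an absolute $\beta_0>0$ such that, for $t\notin\mathcal H$, any tables fail at least one lifted test with probability at least $\beta_0$.*

*Proof.* For the first assertion, use Proposition 7(a), with $F_i$ reading only $x$ and $Y_E$ only $(x,y)$.

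Suppose tables fail with probability at most $\beta$. For each $x$, apply Lemma 6(b) to the indicators of the labels of $F_i(x,\cdot,\cdot)$. If the label probabilities are $p_a(x)$, the variances of these indicators sum to
$$1-\sum_ap_a(x)^2\ge1-\max_ap_a(x).$$
The added tests therefore imply that $F_i$ differs from its most frequent label given $x$ with probability $O(\beta)$.

Replace each $F_i$ by this function of $x$. All query points are uniform, so each test still rejects with probability $O(\beta)$. The lifted (T1), (T3), and (T4) now coincide with their planar versions. Each planar (T2) rejects with probability $O(q\beta)$. For each $E$, averaging gives a value of $z$ for which $Y_E(\cdot,z)$ fails each planar (T5) with probability $O(\beta)$.

If $\beta$ is below a sufficiently small absolute constant, Proposition 7(b) gives $t\in\mathcal H$. ∎

### D.4 Finite approximation under amenability

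**Lemma 9.** *Under Assumption 1, for every rational $\delta\in(0,1)$ one can compute a finite list of polyhedral policies with the following property. For every policy $\pi$, some listed $\pi'$ satisfies $|R_k(\pi)-R_k(\pi')|\le\delta$ for all $k$.*

*Proof.* **Reduction to colorings.** Choose $H$ with $\gamma^H\le\delta/3$, and put $\beta=\delta/(3H)$. Round action distributions to a finite rational net within total variation $\beta$. This changes each $H$-step return by at most $\delta/3$. The rounded policy is a coloring $p:\mathbb R^d\to\Sigma$, where a color specifies the action distributions in all modes. The set $\Sigma$ is finite, and colors outside the cube are arbitrary.

Let $\mathcal W\subset\Gamma$ contain all products of at most $H$ invertible coordinate maps, including the identity. Let $Z$ be the finite set obtained by applying $\mathcal W$ to the values of the constant maps. During its first $H$ steps, a trial starting at $x$ stays in $\mathcal Wx\cup Z$.

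Call the list of colors and model cells of the points $wx$, $w\in\mathcal W$, the *profile* of $x$. In every family, the profile and the colors on $Z$ determine the joint law of the trial's rewards and restart time up to step $H$.

Suppose $p'$ agrees with $p$ on $Z$, and their profile laws are within $\beta$ in total variation. Coupling at most $H$ trials shows that their $H$-step returns differ by at most $\delta/3$. Together with rounding and truncation, this gives error at most $\delta$. It remains to compute a finite list containing such a $p'$ for every $p$.

**A common center for most profiles.** Put $\beta'=\beta/(|\mathcal W|+2)$. By enumeration, find a finite nonempty $\Phi\subset\Gamma$ with $|\Phi w\triangle\Phi|\le\beta'|\Phi|$ for all $w\in\mathcal W$.

Distinct affine maps agree only on a null set. On a sufficiently fine rational grid, the points $fx$, $f\in\Phi\mathcal W$, therefore occupy distinct cubes for all $x$ outside a set of measure at most $\beta'$. This measure is computable, so we can find such a grid by search. Call these points $x$ *separated*.

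Order the finitely many grid cubes that meet $\Phi\mathcal W[0,1)^d$. For $y\in\mathcal W[0,1)^d$, let $f_y\in\Phi$ send $y$ to the earliest possible cube, with ties broken by a fixed rule.

Fix a separated $x$ and $w\in\mathcal W$, and choose the order uniformly. With probability at least $1-\beta'$, the element of $\Phi\cup\Phi w$ sending $x$ to the earliest cube belongs to $\Phi\cap\Phi w$. In that event,
$$f_{wx}\,w=f_x.\tag{8}$$
Hence some order makes (8) hold for all $w\in\mathcal W$ on a set $X$ of measure at least $1-(|\mathcal W|+1)\beta'$. Find it by exhaustive search.

**Replacing the coloring.** Partition $X$ into rational polyhedra $I$ on which $f_x=f_I$ and all model cells in the profile are constant. Choose finitely many disjoint rational polyhedra $J$ such that every $f_I(I)$ is a union of them. Cut each $J$ of positive volume into rational pieces of relative volume at most $\beta'/|\Sigma|^{|\Phi|}$. None of these choices depends on $p$.

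Define $\mathbf p(u)=(p(f^{-1}u))_{f\in\Phi}\in\Sigma^\Phi$. By rounding the mass of each value, we obtain a function $\mathbf p'$, constant on the pieces, whose law on each $J$ of positive volume is within $\beta'$ of that of $\mathbf p$. Set
$$p'(y)=\mathbf p'(f_yy)_{f_y},$$
using a default color where this is undefined. For $x\in I$, equation (8) gives
$$p(wx)=\mathbf p(f_Ix)_{f_Iw^{-1}},\qquad p'(wx)=\mathbf p'(f_Ix)_{f_Iw^{-1}}.$$
Conditional on $x\in I$ and $f_Ix\in J$, the point $f_Ix$ is uniform on $J$. The profile laws therefore differ by at most $\beta'+(|\mathcal W|+1)\beta'=\beta$.

Finally, set $p'=p$ on $Z$. This changes profiles only on a null set. There are finitely many choices of $\mathbf p'$ and of the colors on $Z$, and each gives a polyhedral policy. Listing them completes the proof. ∎
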